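Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Adaptive stepsizes for inconsistent split feasibility problems: a sharp convergence criterion and the reappearance of the operator norm

**MSC Classification:** 47J25; 47H09; 65F20; 65K10

An inertial viscosity algorithm with a norm-free stepsize and constant relaxation $\sigma\in(0,2)$ is studied on split feasibility problems that may have only least-squares solutions. Its projected iterates converge to such a solution on every problem with a given operator $A$ if and only if $AA^*\ge\frac\sigma2\|A\|^2I$. For an inconsistent matrix equation, with $A$ injective or a viscosity mapping of the form $\mu z+h_0$, no infinite run converges. Nevertheless, when $\sigma>1$, the midpoints of consecutive iterates converge to a least-squares solution, and the stepsizes converge to $2/\nu$ for an eigenvalue $\nu$ of $A^*A$. Without inertia and with viscosity weights below $1/2$, almost every initial point gives $\nu=\|A\|^2$ if $\sigma>1$, and stepsizes with no finite limit if $\sigma<1$.

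**KEYWORDS:** split feasibility problem, inconsistent problem, adaptive stepsize, inertial method, Meir-Keeler contraction, signal recovery

## 1 | INTRODUCTION

The split feasibility problem (shortly, SFP) of Censor and Elfving[1] asks for a point of a convex set $C$ whose image under a linear operator $A$ lies in a convex set $Q$. Byrne[2] solved it by the CQ algorithm with a stepsize in $(0,2/\|A\|^2)$. That algorithm also finds a least-squares solution of an inconsistent problem, when there is one, and strongly convergent viscosity versions are known.[3] To avoid computing $\|A\|$, López et al.[4] introduced an adaptive stepsize of Polyak type.[5]

Zhou, Tan and Li[6] combined this stepsize with inertia and a Meir-Keeler contraction, and proved strong convergence for consistent split variational inclusion problems. They then applied their algorithms to the LASSO problem with noisy data. However, LASSO is a consistent SFP only when its optimal value is zero. Moreover, the rows of their test matrix are orthonormalized, which makes the adaptive stepsize constant. This suggests a question: *what do these algorithms compute when the data are inconsistent and the rows are not orthonormal?*

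Several earlier results are related. Orabona and D'Orazio[7] gave examples of nonconvergence and cycling for Polyak stepsizes with an underestimated optimal value. For positive definite quadratics, the two-step asymptotics of steepest descent go back to Akaike[8] and extend to Hilbert spaces.[9] The closest work known to us is that of Haycroft et al.,[10] who studied relaxed steepest descent and the concentration of its normalized gradients on the extreme eigenvalues. Oscillation along the top eigenvector is known for normalized gradient descent[11] and sharpness-aware minimization,[12] and Wang et al.[13] designed a stepsize that converges to the optimal constant one on quadratics. These works do not cover inconsistent split problems with viscosity and inertial terms.

With a constant relaxation $\sigma\in(0,2)$, the contributions of this paper are as follows:

(i) The algorithm handles every SFP with operator $A$ that has a least-squares solution exactly when $AA^*\ge\frac\sigma2\|A\|^2I$ (Theorem 1). Under a strict bound, sufficiency is close to the gradient-projection theory;[3] the endpoint and the necessity are the new points.

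(ii) Consider an inconsistent equation $Az=y$, where $A$ has closed range, and either $A$ is injective or the viscosity mapping is $\mu z+h_0$. Let $\sigma>1$, and let $A$ be a matrix or the viscosity weights be square summable. Then the stepsizes converge to $2/\nu$ for a spectral value $\nu$ of $A^*A$, and the iterates oscillate with an explicit amplitude about a least-squares solution (Theorem 2).

(iii) For matrices in (ii), $\nu=\|A\|^2$ if the initial point is nondegenerate and the viscosity and inertial terms are small (Theorem 3). Without inertia and with viscosity weights below $1/2$, this holds for almost every initial point, and for almost none if $\sigma<1$ (Theorem 4).

(iv) For the equations in (ii) and every $\sigma\in(0,2)$, no infinite run converges, but its stepsize-weighted means do (Theorem 5).

Sect. 2 states the problem and two lemmas. Sect. 3 contains the main results, Sect. 4 their applications, and Sect. 5 two explicit examples.

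## 2 | STATEMENT OF THE PROBLEM AND PRELIMINARIES

### 2.1 | Statement of the problem

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Put
$$L=\|A\|^2,\qquad r(w)=(I-P_Q)Aw,\qquad \delta=\inf_{w\in C}\|r(w)\|.$$
The closed convex set of least-squares solutions,
$$S=\{w\in C\mid \|r(w)\|=\delta\},$$
is always assumed nonempty. The problem is *inconsistent* if $\delta>0$.

### 2.2 | Preliminaries

A mapping $h:\mathcal H_1\to\mathcal H_1$ is a *Meir-Keeler contraction* if for each $\epsilon>0$ there is $\epsilon'>0$ such that $\epsilon\le\|x-x'\|<\epsilon+\epsilon'$ implies $\|h(x)-h(x')\|<\epsilon$. The letters $c,K$ denote positive constants that may change from line to line.

**Lemma 1** (Meir and Keeler,[14] Suzuki[15])**.** A Meir-Keeler contraction $h$ is nonexpansive, and $P_Sh$ has a unique fixed point. For each $\epsilon>0$ there is $k_\epsilon\in(0,1)$ such that $\|h(x)-h(x')\|\le k_\epsilon\|x-x'\|$ whenever $\|x-x'\|\ge\epsilon$.

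**Lemma 2.** The vectors $r^*=r(s)$ and $g^*=A^*r^*$ do not depend on $s\in S$, and
$$\langle r^*,r(w)-r^*\rangle\ge0,\qquad\langle g^*,w-s\rangle\ge0,\qquad\forall w\in C.$$

*Proof.* The vector $r(s)$ is the unique element of least norm in the convex set $A(C)-Q$. Hence $\langle r^*,\rho-r^*\rangle\ge0$ for all $\rho$ in that set. Take $\rho=r(w)$ and $\rho=Aw-P_QAs$. □

## 3 | THE ADAPTIVE ALGORITHM ON INCONSISTENT PROBLEMS

We study Algorithm 1 of [6], specialized to SFP and with constant relaxation.

---

**Algorithm 1.** Let $\sigma\in(0,2)$ and let $h$ be a Meir-Keeler contraction. From $z_0,z_1\in\mathcal H_1$, compute
$$\begin{cases}w_n=P_C\big(z_n+\alpha_n(z_n-z_{n-1})\big),\quad r_n=r(w_n),\\ u_n=w_n-\lambda_nA^*r_n,\quad \lambda_n=\sigma\|r_n\|^2/\|A^*r_n\|^2,\\ z_{n+1}=\tau_nh(u_n)+(1-\tau_n)u_n.\end{cases}$$
Here $\alpha_n\ge0$, $\tau_n\in(0,1)$, and
$$\tau_n\to0,\qquad\sum_n\tau_n=\infty,\qquad\iota_n:=\alpha_n\|z_n-z_{n-1}\|=o(\tau_n).$$

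---

*Remark 1.* If $r_n=0$, we set $\lambda_n=0$ and continue. If $A^*r_n=0\ne r_n$, then $w_n\in S$ and the run ends. Limits below refer to infinite runs.

### 3.1 | A sharp convergence criterion

**Theorem 1.** For fixed $A$ and $\sigma$, the following are equivalent:

(a) $AA^*\ge\frac\sigma2\|A\|^2I$.

(b) For all $C,Q$ with $S\neq\emptyset$ and all choices in Algorithm 1, the run is infinite and $\{w_n\}$ converges in norm to a point of $S$.

Under (a), put $d=\sigma\|r^*\|^2g^*/\|g^*\|^2$ if $\delta>0$, and $d=0$ otherwise. Then $w_n\to w^*$ and $z_n\to w^*-d$, where $w^*=P_Sh(w^*-d)$.

*Proof.* **(a)⇒(b).** The run is infinite, and $\sigma/L\le\lambda_n\le2/L$ whenever $r_n\ne0$. Let $\tilde h(x)=h(x-d)+d$, and let $w^*$ be the fixed point of $P_S\tilde h$. Lemma 2 gives $g^*\perp S-S$, so $w^*=P_Sh(w^*-d)$. Set
$$e_n=r_n-r^*,\qquad\hat u_n=u_n+\lambda_ng^*,\qquad a_{n+1}=\|z_{n+1}+\lambda_ng^*-w^*\|.$$

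Since $w^*=P_C(w^*-\lambda_{n-1}g^*)$, we have $\|w_n-w^*\|\le a_n+\iota_n$. Firm nonexpansiveness of $I-P_Q$ gives $\langle A^*e_n,w_n-w^*\rangle\ge\|e_n\|^2$. As $\hat u_n=w_n-\lambda_nA^*e_n$, it follows that $\|\hat u_n-w^*\|^2\le\|w_n-w^*\|^2-D_n$, where
$$D_n=\lambda_n(2-\lambda_nL)\|e_n\|^2+\lambda_n^2\langle(L-AA^*)e_n,e_n\rangle\ge0.$$
By Lemma 1,
$$a_{n+1}\le\big(1-(1-k_1)\tau_n\big)(a_n+\iota_n)+K\tau_n,$$
so all the sequences are bounded. Expanding the square of $a_{n+1}=\|\hat u_n-w^*-\tau_n(u_n-h(u_n))\|$ yields
$$a_{n+1}^2\le a_n^2-D_n-2\tau_nE_n+o(\tau_n),\qquad E_n=\langle u_n-h(u_n),\hat u_n-w^*\rangle.\tag{1}$$

We use a subsequence argument in the spirit of Maingé.[16] Fix $\epsilon>0$. We claim that there is $c>0$ such that, for all large $n$,
$$a_{n+1}\ge2\epsilon\ \Longrightarrow\ a_{n+1}^2\le a_n^2-c\tau_n.\tag{2}$$
Otherwise, (1) gives a subsequence along which $a_{n+1}\ge2\epsilon$, $D_n\to0$ and $\limsup E_n\le0$. We work along it.

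First, $e_n\to0$. Suppose that $\|e_n\|\ge c$ on a further subsequence. Then $r_n\ne0$, and $D_n\to0$ forces $\lambda_n\to2/L$ and $(L-AA^*)e_n\to0$. Moreover,
$$\langle(AA^*-\sigma L/2)r_n,r_n\rangle=\sigma(1/\lambda_n-L/2)\|r_n\|^2\to0.$$
The operator here is positive by (a), so $(AA^*-\sigma L/2)r_n\to0$. The two vector limits give $(1-\sigma/2)L\langle r_n,e_n\rangle\to0$. This is impossible, since $\langle r_n,e_n\rangle\ge\|e_n\|^2$ by Lemma 2.

Consequently $\lambda_ng^*\to d$ and $\hat u_n-w_n\to0$. By weak lower semicontinuity of $\|r(\cdot)\|$, all weak cluster points of $\hat u_n$ lie in $S$. Also $\|\hat u_n-w^*\|\ge\epsilon$ eventually, so
$$E_n\ge(1-k_\epsilon)\epsilon^2+\langle w^*-\tilde h(w^*),\hat u_n-w^*\rangle+o(1).$$
The inner product has a nonnegative lower limit. This contradicts $\limsup E_n\le0$ and proves (2).

Since $\sum\tau_n=\infty$, (2) shows that $a_n$ eventually falls below $2\epsilon$ and stays there. Thus $a_n\to0$, which gives both limits.

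**(b)⇒(a).** Suppose that (a) fails. Choose $L'<L$ and $m'$ with
$$\inf\operatorname{sp}(AA^*)<m'<\sigma L'/2.$$
Take a unit vector $y$ in the spectral subspace of $AA^*$ for $[0,m']$, and a unit vector $v$ in that of $A^*A$ for $[L',L]$. Then $A^*y$ is orthogonal to $v$ and to $A^*Av$. Let $C=\{xv\mid|x|\le\ell\}$ and $Q=\{y\}$. Since $\|r(xv)\|^2=x^2\|Av\|^2+1$, we have $S=\{0\}$.

Write $w_n=x_nv$. For small $\ell>0$ there is $\epsilon>0$ such that, whenever $x_n\ne0$,
$$\lambda_n\|Av\|^2\ge\frac{\sigma L'}{\ell^2L^2+m'}\ge2+\epsilon.$$
Take $h(z)=\mu z$ with $0\le\mu<1$, any admissible $\tau_n,\alpha_n$, and $z_0=z_1$ with $\langle z_1,v\rangle\ne0$. Then
$$\langle z_{n+1},v\rangle=-\omega_n(\lambda_n\|Av\|^2-1)x_n,\qquad\omega_n=1-(1-\mu)\tau_n.$$
By induction these numbers alternate in sign, so inertia preserves their signs and cannot decrease their moduli. Hence
$$|x_{n+1}|\ge\min\{\ell,\ \omega_n(1+\epsilon)|x_n|\}>0.$$
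As $\omega_n\to1$, the points $w_n$ eventually alternate between the endpoints of $C$. □

### 3.2 | Inconsistent linear equations

Condition (a) fails for every overdetermined system. For the rest of Sect. 3 we assume:

**(LS)** $C=\mathcal H_1$, $Q=\{y\}$, the range of $A$ is closed and does not contain $y$, and either $A$ is injective or $h(z)=\mu z+h_0$ with $0\le\mu<1$.

Let $z^*=P_Sh(z^*)$ and $X=(\ker A)^\perp$. Let $M$ be the restriction of $A^*A$ to $X$, so that $mI\le M\le LI$ for some $m>0$. For $x\in X\setminus\{0\}$ define
$$f(x)=\langle Mx,x\rangle+\delta^2,\qquad\lambda(x)=\frac{\sigma f(x)}{\|Mx\|^2}\ge\frac\sigma L,\qquad Tx=x-\lambda(x)Mx.$$

**Lemma 3.** Put $x_n=P_X(w_n-z^*)$. Then $\|r_n\|^2=f(x_n)$, $\lambda_n=\lambda(x_n)$, $w_n-z^*-x_n\to0$, and
$$\|x_{n+1}-Tx_n\|\le\big(2+\|h(z^*)-z^*\|\big)(\tau_n+\iota_{n+1})(1+\|Tx_n\|).\tag{3}$$
Without inertia, $x_{n+1}=H_n(Tx_n)$, where $H_n(x)=(1-\tau_n)x+\tau_nP_X(h(z^*+x)-z^*)$.

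*Proof.* Since $Az^*-y$ is orthogonal to the range of $A$, we have $\|r_n\|^2=f(x_n)$ and $A^*r_n=Mx_n$. In both cases of (LS), $P_X(z_{n+1}-z^*)=H_n(Tx_n)$. Nonexpansiveness of $h$ gives (3).

If $\ker A\ne\{0\}$, note that $h(z^*)-z^*\in X$. The norm $b_n$ of the kernel component of $z_n-z^*$ therefore satisfies $b_{n+1}\le(1-(1-\mu)\tau_n)(b_n+\iota_n)$, so $b_n\to0$. □

The main tool is a function that *increases* along the orbits of $T$. Define
$$\Phi(x)=\log\|Mx\|^2-\frac2\sigma\log f(x),\qquad\eta(x)=\frac{\|(2-\lambda(x)M)Mx\|}{\|Mx\|}.$$
Other monotone quantities play this role for steepest descent,[8,9,10] and a potential for sign-alternating iterates is used in [12].

**Lemma 4.** Let $x\in X\setminus\{0\}$ and $q=(1-\sigma(2-\sigma)m/L)^{1/2}<1$. Then
$$\|Tx\|\le q\|x\|+\delta\sqrt{\sigma\lambda(x)},\tag{4}$$
$$\langle x+Tx,Mx\rangle=(2-\sigma)f(x)-2\delta^2.\tag{5}$$
If $\sigma>1$ and $c_0=\sqrt{\sigma(\sigma-1)/L}$, then also
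$$\|Tx\|\ge2c_0\delta,\tag{6}$$
$$\Phi(Tx)-\Phi(x)\ge(\sigma-1)\Big(\frac{\eta(x)}{1+2\eta(x)}\Big)^2.\tag{7}$$

*Proof.* We omit the argument $x$. From $\lambda\|Mx\|^2=\sigma f$ we obtain (5) and
$$\|Tx\|^2=\|x\|^2-(2-\sigma)\lambda\|Ax\|^2+\sigma\lambda\delta^2,$$
which gives (4). For $\sigma>1$,
$$-\langle ATx,Ax\rangle=(\sigma-1)\|Ax\|^2+\sigma\delta^2\ge2\delta\sqrt{\sigma(\sigma-1)}\,\|Ax\|,$$
which gives (6).

Let $g=Mx$, $g'=MTx$ and $s=-\langle g,g+g'\rangle/\|g\|^2$. Then $\eta=\|g+g'\|/\|g\|\ge|s|$, and
$$\|g'\|^2=(1+2s+\eta^2)\|g\|^2,\qquad f(Tx)-f=-\lambda\langle g,g+g'\rangle=\sigma sf.$$
In particular $1+\sigma s>0$, and hence $1+s>0$. Therefore
$$\Phi(Tx)-\Phi(x)=\log\frac{1+2s+\eta^2}{(1+s)^2}+2\int_0^s\frac{(\sigma-1)t}{(1+t)(1+\sigma t)}\,dt.$$
By $\log(a/b)\ge(a-b)/a$, the first term is at least $(\eta^2-s^2)/(1+\eta)^2$. The second is at least $(\sigma-1)s^2/(1+2\eta)^2$. Since $\sigma-1<1$, (7) follows. □

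The viscosity terms are not summable, so (7) alone is not enough. The next lemma shows that perturbations decrease $\Phi$ only to second order. Put
$$f_*=\frac{2\delta^2}{2-\sigma},\qquad c_*=\log\frac\sigma2+\Big(1-\frac2\sigma\Big)\log f_*.$$

**Lemma 5.** Let $\sigma>1$, and fix $\beta_0\in(0,1/2]$ with $(1+\beta_0)q<1$. Let $\{x_n\}\subset X$ be any sequence with $x_1\ne0$ and
$$\|x_{n+1}-Tx_n\|\le\beta_n\|Tx_n\|,\qquad0\le\beta_n\le\beta_0.$$
Then there are $c,K>0$, depending only on $A,\delta,\sigma,\beta_0,x_1$, such that $c\le\|x_n\|\le K$ and
$$\Phi(x_{n+1})\ge\Phi(x_n)+c\,\eta(x_n)^2-K\beta_n^2.\tag{8}$$
Suppose further that $\sum\beta_n^2<\infty$, or that $\beta_n\to0$ and $\operatorname{sp}(M)$ has empty interior. Then, for some $\nu\in\operatorname{sp}(M)$,
$$x_n+Tx_n\to0,\quad f(x_n)\to f_*,\quad\lambda(x_n)\to2/\nu,\quad\Phi(x_n)\to c_*+\log\nu.$$

*Proof.* By (6), $\|x_n\|\ge c_0\delta$ for $n\ge2$. For these $n$,
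$$\lambda(x_n)\le\Lambda:=\sigma\Big(\frac1m+\frac1{m^2c_0^2}\Big),\qquad\|x_{n+1}\|\le(1+\beta_n)\big(q\|x_n\|+\delta\sqrt{\sigma\Lambda}\big).\tag{9}$$
Thus the points $x_n$ and the segments $[Tx_n,x_{n+1}]$ lie in a fixed shell $\{c\le\|x\|\le K\}$. On this shell $\Phi$ and $\eta$ are bounded, and
$$\nabla\Phi(x)=\frac{2(\lambda(x)M-2)Mx}{\sigma f(x)}$$
is odd and Lipschitz continuous.

Write $\Phi_n=\Phi(x_n)$ and $\eta_n=\eta(x_n)$. We have $\|\nabla\Phi(x_n)\|\le K\eta_n$ and, since $M\ge mI$, also $\|x_n+Tx_n\|\le K\eta_n$. Comparing $Tx_n$ with $-x_n$ gives $\|\nabla\Phi(Tx_n)\|\le K\eta_n$. Hence, by (7),
$$\Phi_{n+1}\ge\Phi_n+c\eta_n^2-K\eta_n\beta_n-K\beta_n^2,$$
and Young's inequality gives (8).

Along any subsequence with $\eta_n\to0$, we have $x_n+Tx_n\to0$, and so $f(x_n)\to f_*$ by (5). Along it, the definitions of $\eta$ and $\Phi$ give
$$\operatorname{dist}\big(2/\lambda(x_n),\operatorname{sp}(M)\big)\to0,\qquad\Phi_n=c_*+\log\big(2/\lambda(x_n)\big)+o(1).\tag{10}$$

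It now suffices to show that $\Phi_n$ converges. Indeed, (8) then gives $\eta_n\to0$, and (10) yields the assertions. If $\sum\beta_n^2<\infty$, convergence follows from (8) and boundedness.

In the other case, the compact set $Z=c_*+\log\operatorname{sp}(M)$ has empty interior. If $\Phi_n$ does not converge, choose $\zeta\notin Z$ strictly between its lower and upper limits. Then $\Phi_n\ge\zeta>\Phi_{n+1}$ for infinitely many $n$. Along these indices, (8) gives $\eta_n\to0$ and $\Phi_n\to\zeta$. By (10), $\zeta\in Z$, a contradiction. □

**Theorem 2.** Assume (LS) and $1<\sigma<2$. Suppose that $\sum\tau_n^2<\infty$ or that $\operatorname{sp}(A^*A)$ has empty interior, as it does for every matrix. For each infinite run there is $\nu\in\operatorname{sp}(A^*A)\setminus\{0\}$ such that
$$\lambda_n\to\frac2\nu,\qquad\frac{w_n+w_{n+1}}2\to z^*,\qquad\|Aw_n-y\|\to\delta\sqrt{\frac2{2-\sigma}},$$
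$$(A^*A-\nu)(w_n-z^*)\to0,\qquad\|w_n-z^*\|\to R_\nu:=\delta\sqrt{\frac\sigma{(2-\sigma)\nu}}.$$
If $\nu$ is an isolated simple eigenvalue, then $w_n=z^*+(-1)^nR_\nu v+o(1)$ for a unit eigenvector $v$.

*Proof.* By (3) and (6), Lemma 5 applies from some index on, with $\beta_n=K(\tau_n+\iota_{n+1})$. Hence $\lambda_n\to2/\nu$ and $f(x_n)\to f_*$. Since $x_n+Tx_n=(2-\lambda_nM)x_n\to0$, we get
$$x_n+x_{n+1}\to0,\qquad(M-\nu)x_n\to0,\qquad\nu\|x_n\|^2\to f_*-\delta^2.$$
Lemma 3 transfers these limits to $w_n$. In the last case, $x_n$ approaches the two-point set $\{\pm R_\nu v\}$, and $x_n+x_{n+1}\to0$ forces alternation. □

The next two theorems identify $\nu$.

**Theorem 3.** Assume (LS) and $1<\sigma<2$. Fix $z_0=z_1$ such that, for every $L'<L$, the vector $A^*(Az_1-y)$ has a nonzero component in the spectral subspace of $A^*A$ for $[L',L]$. For each $\epsilon>0$ there is $\beta>0$ such that every run with $\sum_n(\tau_n^2+\iota_n^2)\le\beta$ is infinite and has $\nu\ge e^{-\epsilon}L$. In particular, if $L$ is isolated in $\operatorname{sp}(A^*A)$ and $\beta$ is small enough, then $\lambda_n\to2/\|A\|^2$.

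*Proof.* Apply Lemma 5 to the unperturbed orbit $\bar x_n=T^{n-1}x_1$, with stepsizes $\bar\lambda_n\to2/\bar\nu$. If $\bar\nu<L$, choose $L'$ with $\max\{\bar\nu,L/\sigma\}<L'<L$. At step $n$, the norm of the spectral component for $[L',L]$ is multiplied by at least $\bar\lambda_nL'-1$. These factors are positive and tend to $2L'/\bar\nu-1>1$, contradicting boundedness.

Thus $\bar\nu=L$, and $\Phi(\bar x_N)>c_*+\log L-\epsilon/2$ for some $N$. For small $\beta$, Lemma 5 applies to the actual run from $n=1$, with uniform constants. By continuity of $T$, the same inequality holds for $\Phi(x_N)$. Summing (8) gives
$$\log\nu\ge\log L-\epsilon/2-K\beta.\qquad\square$$

**Theorem 4.** Assume (LS), $\dim\mathcal H_1<\infty$ and $\alpha_n\equiv0$. Suppose that all $\tau_n<1/2$, or that $h(z)=\mu z+h_0$ with $0\le\mu<1$. Then, for Lebesgue almost every $z_1$, the run is infinite and

(a) $\lambda_n\to2/\|A\|^2$ if $1<\sigma<2$;

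(b) $\{\lambda_n\}$ has no finite limit if $0<\sigma<1$.

*Proof.* We follow the usual scheme for avoiding unstable sets,[17] with a direct cone argument. For an eigenvalue $\nu$ of $M$, let
$$\Sigma_\nu=\{p\in X\mid Mp=\nu p,\ \|p\|=R_\nu\}.$$

*Step 1. If $\lambda_n\to\lambda<\infty$, then $\nu=2/\lambda$ is an eigenvalue and $\operatorname{dist}(x_n,\Sigma_\nu)\to0$.* By (3) and (4), $\{x_n\}$ is bounded and $x_{n+1}=(I-\lambda M)x_n+o(1)$. Its component for any eigenvalue $\nu'$ with $|1-\lambda\nu'|\ne1$ therefore tends to zero. Since $\lambda_n\ge\sigma\delta^2/\|Mx_n\|^2$, the whole sequence does not tend to zero. Hence $2/\lambda$ is an eigenvalue, and (5) determines the radius.

By Theorem 2, it remains to show that almost every run is infinite and does not approach any $\Sigma_\nu$ for which $\nu<L$ or $\sigma<1$.

*Step 2. Preimages of null sets under $H_n\circ T$ are null.* Each $H_n$ satisfies $\|H_n(x)-H_n(x')\|\ge c_n\|x-x'\|$ with $c_n>0$. The map $T$ is rational. At a top eigenvector $x$ of norm $\varrho$, the eigenvalues of $DT(x)$ are $1-\sigma+\sigma\delta^2/(L\varrho^2)$ and numbers $1-\lambda(x)\nu'$ with $\nu'\in\operatorname{sp}(M)$. They are nonzero for all but finitely many $\varrho$. Hence $T$ is a local diffeomorphism outside a null set, which proves the claim. In particular, almost no run reaches $x_n=0$.

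*Step 3.* Fix $\Sigma=\Sigma_\nu$ with $\nu<L$ or $\sigma<1$. For $p\in\Sigma$ we have $Tp=-p$ and
$$DT(p)=I-\frac2\nu M+2(2-\sigma)R_\nu^{-2}\langle p,\cdot\rangle p.$$
This symmetric operator has eigenvalue $3-2\sigma$ along $p$, eigenvalue $-1$ on the tangent space of $\Sigma$, and eigenvalues $1-2\nu'/\nu$ on the other eigenspaces of $M$.

Let $\pi_p$ be its spectral projection for the eigenvalues of modulus greater than one, and let $\Theta>1$ be the least such modulus. Then $\pi_p=\pi_{-p}$ is nonzero, is continuous in $p$, and annihilates the tangent space. The form $B_p(\Delta)=\|\pi_p\Delta\|^2-\|\Delta-\pi_p\Delta\|^2$ satisfies
$$B_{-p}(DT(p)\Delta)\ge\Theta B_p(\Delta)+(\Theta-1)\|\Delta\|^2.\tag{11}$$

Take $\rho>0$ small and $N$ large. Let $W_N$ be the closed set of states at time $N$ whose orbits stay within $\rho^2$ of $\Sigma$ for all $n\ge N$. Consider two such orbits $x_n,x_n'$. Let $\Delta_n=x_n'-x_n$, and let $p_n\in\Sigma$ be nearest to $x_n$.

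Suppose that $\|\Delta_n\|\le\rho$. Since $H_n-I$ is $2\tau_n$-Lipschitz, both $\|\Delta_{n+1}-DT(p_n)\Delta_n\|/\|\Delta_n\|$ and $\|p_{n+1}+p_n\|$ are uniformly small. Thus (11) gives
$$B_{p_{n+1}}(\Delta_{n+1})\ge\Theta B_{p_n}(\Delta_n),\qquad\|\Delta_{n+1}\|\le K\rho.$$
A chord of $\Sigma$ of length $l$ has normal component $l^2/(2R_\nu)$ at either end. Hence $\|\pi_{p_{n+1}}\Delta_{n+1}\|\le K\rho^2$. If $B_{p_n}(\Delta_n)>0$, it follows that $\|\Delta_{n+1}\|\le\sqrt2K\rho^2\le\rho$.

So $\|\Delta_N\|\le\rho$ and $B_{p_N}(\Delta_N)>0$ would keep $\Delta_n$ bounded while $B_{p_n}(\Delta_n)\to\infty$, which is impossible. Each point of $W_N$ is therefore the vertex of a truncated open cone that misses $W_N$. By the Lebesgue density theorem, $W_N$ is null. Step 2 and a union over $N$ and $\nu$ finish the proof. □

The least-squares solution can be recovered for every relaxation.

**Theorem 5.** Assume (LS) and $0<\sigma<2$. In every infinite run, $\{w_n\}$ fails to converge in norm, but
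$$\frac{\sum_{n\le N}\lambda_nw_n}{\sum_{n\le N}\lambda_n}\to z^*.$$

*Proof.* If $x_n$ converged, (3) would give $x_n-Tx_n\to0$. However, $\|x_n-Tx_n\|^2=\sigma\lambda_nf(x_n)\ge\sigma^2\delta^2/L$.

Let $s_N=\sum_{n\le N}\lambda_n\ge\sigma N/L$. By (3) and (4), there is $q'<1$ such that $\|x_{n+1}\|\le q'\|x_n\|+K\sqrt{\lambda_n}$ for large $n$. Consequently,
$$\sum_{n\le N+1}\|x_n\|^2+\sum_{n\le N}(1+\|Tx_n\|)^2\le Ks_N.$$
Now
$$M\sum_{n\le N}\lambda_nx_n=x_1-x_{N+1}+\sum_{n\le N}(x_{n+1}-Tx_n).$$
By (3) and the Cauchy-Schwarz inequality, the right side is $o(\sqrt{Ns_N})=o(s_N)$. Since $M\ge mI$, Lemma 3 gives the assertion. □

## 4 | THEORETICAL APPLICATIONS

### 4.1 | The Mann-type algorithm

Algorithm 2 of [6] uses the update $z_{n+1}=(1-\theta_n-\tau_n)w_n+\theta_nu_n$.

**Corollary 1.** Let $\theta_n=\theta(1-\tau_n)$ with $0<\theta<1$. The points $w_n$ of the Mann-type algorithm converge to $P_S(0)$, for all $C,Q$ with $S\ne\emptyset$ and all admissible choices, if and only if $AA^*\ge\frac{\theta\sigma}2\|A\|^2I$.

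*Proof.* The update equals $(1-\tau_n)(w_n-\theta\lambda_nA^*r_n)$. This is Algorithm 1 with $h=0$ and relaxation $\theta\sigma$. The counterexample in Theorem 1 allows $h=0$. □

### 4.2 | Signal recovery

**Corollary 2.** Let $A$ be a matrix of full row rank with condition number $\kappa$, and let $\sigma\kappa^2\le2$. For every $y$ and $t>0$, Algorithm 1 with $C=\{z\mid\|z\|_1\le t\}$ and $Q=\{y\}$ produces points $w_n$ that converge to a minimizer of $\|Az-y\|$ over $C$. If the minimum is positive, the limit of $z_n$ lies outside $C$.

*Proof.* Apply Theorem 1. If $\delta>0$, then $\langle g^*,-d\rangle<0$, so $w^*-d\notin C$ by Lemma 2. □

This justifies the experiment of [6], where $\kappa=1$, without any consistency assumption, provided that the output is $w_n$. For overdetermined problems with small noise, a constraint containing the solution in its interior does not prevent oscillation.

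**Corollary 3.** Under the hypotheses of Theorem 2, let $A$ be injective. Its conclusions remain true for every closed convex $C$ containing a ball about $z^*$ of radius $R>\delta\sqrt{\sigma\Lambda}/(1-q)$.

*Proof.* Let $z^*+\tilde x_n$ be the point that is projected to $w_n$. Then $\tilde x_{n+1}$ satisfies (3) in place of $x_{n+1}$, and
$$\min\{R,\|\tilde x_n\|\}\le\|x_n\|\le\|\tilde x_n\|.$$
Since $R\ge c_0\delta$, estimate (9) holds eventually, with $\tilde x_{n+1}$ on the left. Hence $\limsup\|\tilde x_n\|<R$, and the projection is eventually inactive. □

## 5 | EXAMPLES

**Example 5.1.** Let $C$ be the unit $\ell_1$-ball of $\mathbb R^2$, let $Q=\{(7,0)\}$, and let
$$A=\begin{pmatrix}1&1\\2&-2\end{pmatrix}.$$
The rows are orthogonal but have different lengths. The LASSO solution is $(1/2,1/2)$, and Corollary 2 gives convergence for $\sigma\le1/2$.

The experiments of [6] use $\sigma=3/2$ with $h(z)=z/2$, and $\theta=1/2$ in the Mann-type algorithm, whose effective relaxation is thus $3/4$. Consider either choice. Let $a$ and $b$ be the sum and the difference of the coordinates of a point. Then $P_C$ clips each to $[-1,1]$, and on $C$ the effective stepsize is at least
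$$\frac34\cdot\frac{(7-a)^2+4b^2}{2(7-a)^2+32b^2}\ge\frac{15}{52}.$$

A step of size $\lambda$ multiplies $b$ by $1-8\lambda\le-17/13$, and sends $a$ to $a+2\lambda(7-a)>2$. The sign argument of Theorem 1 therefore applies. From any $z_0=z_1$ with distinct coordinates, the points $w_n$ of both algorithms eventually alternate between $(1,0)$ and $(0,1)$.

**Example 5.2.** Theorem 2 fails at $\sigma=1$. Let $Az=(z,0)$ on $\mathbb R$, $y=(0,1)$, $h=0$ and $\alpha_n=0$. Then
$$z_{n+1}=-\frac{1-\tau_n}{z_n},\qquad\lambda_n=1+z_n^{-2}.$$
Since $|z_nz_{n+1}|\to1$, convergence of $\lambda_n$ requires $|z_n|\to1$. But $z_{2n+1}/z_1$ does not depend on $z_1$, so this can happen for at most two initial points.

*Remark 2.* For $\sigma=3/2$ and $\nu=\|A\|^2$, Theorem 2 gives the limiting residual $2\delta$ and the amplitude $\sqrt3\,\delta/\|A\|$. A single nonconvergent run then reveals the operator norm, the least-squares residual and a least-squares solution.

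## 6 | CONCLUSIONS

Without consistency, the adaptive stepsize no longer frees the algorithm from the spectrum of $A$. Convergence for all constraint sets is equivalent to $AA^*\ge\frac\sigma2\|A\|^2I$. For matrix equations under (LS), the over-relaxed algorithm oscillates about a least-squares solution, and under the conditions of Theorem 3 or Theorem 4 its stepsizes converge to $2/\|A\|^2$. We have not treated linear equations with nonclosed range, nor the almost-everywhere statement in the presence of inertia.
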